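# The Exact Performance Limits of Diffusion-Based Hypothesis Testing and Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based detectors replace the log-likelihood ratio by a difference of Hyvärinen scores weighted by a matrix-valued function $m$. Moushegian, Banerjee and Tarokh bounded their performance for a given $m$, and left open when likelihood-ratio performance is attainable. For every pair of positive $C^2$ densities on $\mathbb R^d$, we determine the best error exponent and the best first-order detection delay over all $m$. We give necessary and sufficient conditions for each to equal its Kullback–Leibler limit. If the likelihood ratio has connected regular level sets, there is no loss in the exponent, while the delay grows by a factor less than two, and the constant two is sharp. Without such a condition, the loss in both tasks can be arbitrarily large. We also classify all Gaussian testing problems and solve the Gaussian change-point problem singled out in the earlier work.

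## 1 Introduction

Deciding whether observations follow a law $P_\infty$ or a law $P_1$ is the common core of hypothesis testing and change-point detection. With known densities, both tasks are solved optimally by the log-likelihood ratio (LLR), through the Neyman–Pearson test and the CUSUM rule (Lorden, 1971; Moustakides, 1986). Many modern models supply only the scores $\nabla\log p_\infty$ and $\nabla\log p_1$. For these models, Wu et al. (2022, 2023) built detectors from the scoring rule of Hyvärinen (2005), at some cost in performance.

To reduce this cost, Moushegian, Banerjee and Tarokh (2026), cited below as MBT, weight the scores by a diffusion matrix function $m$. Under moment constraints, they show that the error exponent is at least the diffusion divergence $\mathbb D_m(P_\infty\|P_1)$. They also show that an average run length $\gamma$ can be guaranteed with first-order delay $\log\gamma/\mathbb D_m(P_1\|P_\infty)$. They then optimize these guarantees numerically.

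For a Gaussian mean shift, MBT find an $m$ that reproduces the LLR. For $\mathcal N(0,1/4)$ against $\mathcal N(0,1)$, they show that no $m$ reproduces it. As they point out, this does not decide whether the *performance* of the LLR can be matched, for that pair or in general. We answer this question by solving the optimization over $m$ exactly.

**Related Work.** The diffusion divergence is due to Barp et al. (2019), and Altamirano et al. (2023) used it for Bayesian change-point detection. The closest work is MBT, whose algorithms and regularity conditions we adopt.

The performance of one fixed statistic is well understood. Diao et al. (2024) obtained the exact exponents for $m=I$ from Cramér's theorem. The role of the Cramér root in a mismatched CUSUM is classical, and appears recently in Zabolotnii (2026) and Adibi et al. (2026). Lemma 2.3 records these facts in the form that we need.

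Optimizing a statistic over a function class leads to the information projections of Csiszár (1975). Unnikrishnan et al. (2011) developed this idea for testing, and Cooper and Meyn (2024) developed it for CUSUM over linear classes. We use the same convex duality. The new step is to identify the cone generated by all diffusion statistics, together with its dual cone. Theorem 4.7 is in the spirit of the Lusin-type theorem of Alberti (1991).

Other methods approach the Kullback–Leibler (KL) delay with different information. Adibi et al. (2024) estimate a ratio of normalizing constants, and Adibi et al. (2026) integrate scores across noise levels. They do not determine the limits of matrix weighting.

**Summary of Contributions.**

1. We give exact formulas for the optimal error exponent and the optimal detection delay, for all pairs of positive $C^2$ densities (Theorem 4.1).
2. We characterize the pairs for which each optimum equals its KL limit (Theorem 4.2).
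3. For connected level sets, we show that the optimal exponent is the Chernoff–Stein exponent. We reduce the optimal delay to a scalar convex program and prove a sharp factor of two (Theorem 4.4). No constant factor holds in general (Theorem 4.6).
4. We show that the loss disappears at any fixed batch size or threshold, provided that the two scores differ almost everywhere (Theorem 4.7).
5. We apply the theory to the model classes of MBT. For their pair $\mathcal N(0,1/4)$, $\mathcal N(0,1)$, we find an optimal $m$ and prove that it is strictly slower than CUSUM (Section 5).

**Organization of Paper.** Section 2 reviews the detectors, and Section 3 describes the statistics that they can produce. Section 4 contains the main results, and Section 5 treats specific models. Proofs are collected in Appendix A.

We write $\mathbb P_i,\mathbb E_i$ for probability and expectation under i.i.d. sampling from $P_i$, $i\in\{\infty,1\}$. Integrals and null sets refer to Lebesgue measure. Inequalities between measurable functions are understood almost everywhere.

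## 2 Diffusion-Based Detection

The following assumption is in force throughout.

**Assumption 2.1.** The densities $p_\infty,p_1$ on $\mathbb R^d$ are distinct, positive and $C^2$.

We put
$$s_i=\nabla\log p_i,\qquad \ell=\log\frac{p_1}{p_\infty},\qquad K_1=\mathbb D_{\rm KL}(P_1\|P_\infty),\qquad K_\infty=\mathbb D_{\rm KL}(P_\infty\|P_1).$$

### 2.1 The Diffusion Statistic

For $m:\mathbb R^d\to\mathbb R^{d\times w}$, with $w$ arbitrary, define
$$\mathcal S_m(\cdot,P_i)=\tfrac12\|m^Ts_i\|^2+\nabla\cdot(mm^Ts_i),\qquad Z_m=\mathcal S_m(\cdot,P_\infty)-\mathcal S_m(\cdot,P_1).$$
The diffusion divergences are $\mathbb D_m(P_i\|P_j)=\frac12\mathbb E_i\|m^T(s_i-s_j)\|^2$.

**Definition 2.2 (Admissibility).** The function $m$ is *admissible* if:

1. $m$ is $C^1$;
2. $\mathbb E_i\|m^Ts_j\|^2<\infty$ for all $i,j$;
3. $p_1mm^Ts_\infty$ and $p_\infty mm^Ts_1$ tend to zero at infinity;
4. $\mathbb D_m(P_1\|P_\infty)$ and $\mathbb D_m(P_\infty\|P_1)$ are positive;
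5. $Z_m$ is integrable under $P_\infty$ and $P_1$.

Conditions 1–4 are Assumptions 4.4 and 4.6 of MBT. Condition 5 is implicit in their drift identities,
$$\mathbb E_1Z_m=\mathbb D_m(P_1\|P_\infty),\qquad \mathbb E_\infty Z_m=-\mathbb D_m(P_\infty\|P_1).\tag{1}$$

### 2.2 Hypothesis Testing

The test $T_m^c$ rejects $P_\infty$ when $\sum_{j=1}^nZ_m(X_j)\ge c$. Let $\alpha_n,\beta_n$ denote its type I and type II error probabilities, and fix $\bar\alpha\in(0,1)$. The *error exponent* of $m$ is the following supremum over threshold sequences:
$$\mathcal B(m)=\sup\Big\{-\limsup_n\tfrac1n\log\beta_n(T_m^{c_n})\;:\;\limsup_n\alpha_n(T_m^{c_n})\le\bar\alpha\Big\}.$$
The corresponding exponent of the LLR test is $K_\infty$, by the Chernoff–Stein lemma.

### 2.3 Change-Point Detection

Let $Y(0)=0$ and $Y(t)=\max\{0,Y(t-1)+Z_m(X_t)\}$. For $c>0$, let $\tau_m^c=\min\{t:Y(t)\ge c\}$. We write $\mathrm{ARL}(\tau)=\mathbb E_\infty\tau$, and $\mathcal L_{\rm WADD}(\tau)$ for the worst-case average delay of Lorden (1971). The *detection rate* of $m$ is
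$$\mathcal I(m)=\lim_{c\to\infty}\frac{\log\mathrm{ARL}(\tau_m^c)}{\mathcal L_{\rm WADD}(\tau_m^c)}.$$
Thus the first-order delay at run length $\gamma$ is $\log\gamma/\mathcal I(m)$. The rate of CUSUM is $K_1$.

### 2.4 Performance for a Fixed Matrix Function

**Lemma 2.3 (Exact Rates).** Let $m$ be admissible and $\theta_m=\sup\{\theta\ge0:\mathbb E_\infty e^{\theta Z_m}\le1\}$. Then
$$\mathcal B(m)=\sup_{\theta\ge0}\big\{\theta\,\mathbb D_m(P_\infty\|P_1)-\log\mathbb E_1e^{-\theta Z_m}\big\},\qquad \mathcal I(m)=\theta_m\,\mathbb D_m(P_1\|P_\infty).$$

*Proof.* See Appendix A.2.

We study $\mathcal B^*=\sup_m\mathcal B(m)$ and $\mathcal I^*=\sup_m\mathcal I(m)$, where $m$ ranges over all admissible functions. Since $Z_{\sqrt\theta m}=\theta Z_m$, Lemma 2.3 gives
$$\mathcal B^*=\sup_m\big\{-\mathbb E_\infty Z_m-\log\mathbb E_1e^{-Z_m}\big\},\qquad \mathcal I^*=\sup\big\{\mathbb E_1Z_m:\mathbb E_\infty e^{Z_m}\le1\big\}.\tag{2}$$

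## 3 The Range of the Diffusion Statistic

The geometric mean of the two densities governs which statistics are available. Define
$$\rho=\sqrt{p_\infty p_1},\qquad r=e^{\ell/2},\qquad \Omega=\{x:\nabla\ell(x)\ne0\}.$$
Then $p_1=\rho r$ and $p_\infty=\rho/r$, and $\Omega$ is open and nonempty. Expanding the definition of $Z_m$ gives
$$Z_m=-\tfrac12(s_\infty+s_1)^Tmm^T\nabla\ell-\nabla\cdot(mm^T\nabla\ell).$$
Since $\frac12(s_\infty+s_1)=\nabla\log\rho$, this can be written as
$$Z_m=-\frac1\rho\nabla\cdot V_m,\qquad V_m=\rho\,mm^T\nabla\ell.\tag{3}$$
The field $V_m$ satisfies $V_m\cdot\nabla\ell\ge0$ and vanishes outside $\Omega$. Up to approximation, these are the only restrictions. Consider the convex cone
$$\mathcal C=\big\{-\rho^{-1}\nabla\cdot V\;:\;V\in C_c^1(\Omega;\mathbb R^d),\ V\cdot\nabla\ell\ge0\big\}.$$

**Lemma 3.1 (Range).**

(a) Every $Z\in\mathcal C$ is a uniform limit of statistics $Z_m$ with admissible $m\in C_c^1(\Omega;\mathbb R^{d\times1})$.

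(b) For every admissible $m$, there are $Z_j\in\mathcal C$ with $\int\rho|Z_j-Z_m|\to0$.

*Proof.* See Appendix A.3.

We next describe the dual cone.

**Definition 3.2 (Ascending Functions).** A locally integrable $f:\mathbb R^d\to\mathbb R$ is *ascending* if every point of $\Omega$ has a neighborhood on which $f=g\circ\ell$ almost everywhere, for some nondecreasing $g:\mathbb R\to\mathbb R$. We write $\mathcal M$ for the set of ascending $f$ with $\int\rho|f|<\infty$.

The function $g$ may depend on the neighborhood. An ascending function can therefore differ between components of a level set of $\ell$, and it is unconstrained on $\Omega^c$. Constants of either sign are ascending. So are sums, positive multiples and bounded nondecreasing transforms of ascending functions.

**Lemma 3.3 (Dual Cone).** A locally integrable $f$ is ascending if and only if $\int\rho fZ\ge0$ for all $Z\in\mathcal C$. If $f$ is ascending and bounded, then $\int\rho fZ_m\ge0$ for every admissible $m$.

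*Proof.* See Appendix A.3.

## 4 Optimization over the Diffusion Matrix Function

### 4.1 The Optimal Exponent and the Optimal Delay

For a function $u\ge0$ with mass $\lambda=\int u\in(0,\infty)$, put
$$\mathbb K(u\|P)=\int u\log\frac{u}{\lambda p}.$$
This is $\lambda$ times the KL divergence of $u/\lambda$ from $P$. Our main result follows.

**Theorem 4.1 (Exact Limits).** Under Assumption 2.1, the following identities hold in $(0,\infty]$:
$$\mathcal B^*=\min\Big\{\mathbb K(p_\infty-\rho f\,\|\,P_1)\;:\;f\in\mathcal M,\ f\le1/r,\ \textstyle\int\rho f=0\Big\},\tag{4}$$
$$\mathcal I^*=\min\Big\{\mathbb K(p_1+\rho f\,\|\,P_\infty)\;:\;f\in\mathcal M,\ f\ge-r\Big\}.\tag{5}$$
Neither $\mathcal B^*$ nor $\mathcal I^*$ changes if $m$ is required to have one column and compact support.

*Proof.* See Appendix A.4.

The choice $f=0$ gives the KL bounds. Every other feasible $f$ gives a further upper bound that holds for all $m$ at once.

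MBT maximize $\mathbb D_m(P_1\|P_\infty)$ under the equality constraint $\mathbb E_\infty e^{Z_m}=1$. Their program also has value $\mathcal I^*$, because $\sqrt{\theta_m}\,m$ meets that constraint whenever $m$ has compact support.

### 4.2 When Likelihood-Ratio Rates Are Attainable

Let $U,L$ be sets of positive measure. We call $U$ an *upper set* if $\mathbf 1_U$ is ascending, and $L$ a *lower set* if $-\mathbf 1_L$ is ascending. A set is *capped* if $\ell$ is essentially bounded above on it, and *floored* if $\ell$ is essentially bounded below on it. For a set $E$ of positive measure, put
$$\bar\ell(E)=\int_E\rho\ell\Big/\int_E\rho.$$
This average is finite because $\rho|\ell|\le|p_1-p_\infty|$.

**Theorem 4.2 (Optimality Criteria).**

(a) Let $K_\infty<\infty$. Then $\mathcal B^*=K_\infty$ if and only if $\bar\ell(L)\le\bar\ell(U)$ for every lower set $L$ and every capped upper set $U$.

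(b) Let $K_1<\infty$. Then $\mathcal I^*=K_1$ if and only if $\bar\ell(U)\ge0$ for every upper set $U$ and $\bar\ell(L)\le0$ for every floored lower set $L$.

*Proof.* See Appendix A.5.

### 4.3 Connected Level Sets

The limits become explicit under a geometric condition.

**Assumption 4.3.** The set $\Omega^c$ is null, $\ell(\Omega)$ is an interval, and $\Omega\cap\{\ell=t\}$ is connected for almost every $t\in\ell(\Omega)$.

This holds, for example, when $d=1$ and $\ell'$ never vanishes, or when $d\ge2$ and $\ell$ is strongly convex or strongly concave. Define
$$A=\int\rho\in(0,1),\qquad b=\bar\ell(\mathbb R^d),\qquad r_0=\inf r\in[0,1).$$
For $\kappa\ge-r_0$, define
$$F(\kappa)=\int(p_1+\kappa\rho)\log\frac{p_1+\kappa\rho}{(1+\kappa A)\,p_\infty}.\tag{6}$$

**Theorem 4.4 (Sharp Factor of Two).** Suppose that Assumption 4.3 holds and that $K_1,K_\infty<\infty$. Then:

(a) $\mathcal B^*=K_\infty$.

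(b) $\mathcal I^*=\min_{\kappa\ge-r_0}F(\kappa)$.

(c) $\mathcal I^*=K_1$ if and only if either $b=0$, or $b>0$ and $\inf\ell=-\infty$.

(d) $\mathcal I^*\ge\frac12K_1+(1-A)$. In every dimension, the infimum of $\mathcal I^*/K_1$ over pairs satisfying these hypotheses equals $\frac12$.

*Proof.* See Appendix A.6.

**Remark 4.5.** The best exponent certified by Theorem 4.11 of MBT equals $\mathcal I^*$ for the interchanged pair. By parts (a) and (d), it can be arbitrarily close to half of the true optimum. The unconstrained objective for $\mathcal B^*$ in (2) removes this gap.

Under the same hypotheses, the loss in delay can be removed by changing the algorithm slightly. Use the increment $Z_m-\log\mathbb E_\infty e^{Z_m}$ in place of $Z_m$. By the proof of Lemma 2.3, the resulting rate is $\mathbb E_1Z_m-\log\mathbb E_\infty e^{Z_m}$ whenever this is positive. Its supremum is $K_1$, by part (a) for the interchanged pair.

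Some geometric condition is needed. A small ripple added to a Gaussian mean shift makes every choice of $m$ inefficient.

**Theorem 4.6 (No Universal Factor).** Let $P_\infty=\mathcal N(0,I_d)$ and $p_1\propto p_\infty\exp\big(x_1+\frac2k\sin kx_1\big)$. As $k\to\infty$, both $K_1$ and $K_\infty$ tend to $\frac12$, whereas $\mathcal B^*$ and $\mathcal I^*$ are $O(k^{-2})$.

*Proof.* See Appendix A.7.

### 4.4 Fixed Batch Size and Fixed Threshold

In the preceding results, as in the objectives of MBT, $m$ is held fixed while $n$ or $c$ grows. The answer changes if $m$ may depend on $n$ or $c$.

**Theorem 4.7 (Finite Horizons).** For $i\in\{\infty,1\}$,
$$\inf_m\mathbb P_i[Z_m\ne\ell]=\mathbb P_i[\nabla\ell=0,\ \ell\ne0].$$
If $\Omega^c$ is null, there is a sequence of admissible $m_k$ with the following two properties. For all $n$ and $c$, the error probabilities of $T_{m_k}^c$ converge to those of the LLR test with threshold $c$. For all $c>0$, the ARL and worst-case delay of $\tau_{m_k}^c$ converge to those of CUSUM with threshold $c$.

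*Proof.* See Appendix A.8.

Theorem 5.3 of MBT gives a pair for which $\mathbb P_i[Z_m\neq\ell]>0$ for every $m$. For that pair, the infimum of this probability is nevertheless zero.

## 5 Model Classes

### 5.1 Gaussian and Quartic Exponential Distributions

**Theorem 5.1 (Quadratic Log-Likelihood Ratios).** Let $\ell$ be a polynomial of degree at most two, with $K_\infty<\infty$. Then $\mathcal B^*<K_\infty$ if and only if
$$\ell=\ell_0-y^2\quad\text{and}\quad\bar\ell(\{y>0\})\ne\bar\ell(\{y<0\})$$
for a constant $\ell_0$ and a nonconstant affine function $y$. In particular:

(a) Let $P_i=\mathcal N(\mu_i,\Sigma_i)$ and $\delta=\mu_1-\mu_\infty$. Then $\mathcal B^*<K_\infty$ if and only if $\delta\ne0$ and $\Sigma_\infty-\Sigma_1=a\,\delta\delta^T$ for some $a>0$.

(b) Let $p_i\propto\exp\big(-(x^{\odot2}-\mu_i)^T\Sigma^{-1}(x^{\odot2}-\mu_i)\big)$, where $x^{\odot2}$ is the coordinatewise square and $\Sigma$ is positive definite. Then $\mathcal B^*=K_\infty$.

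*Proof.* See Appendix A.9.

For change-point detection, the direction of the change matters. Let $d\ge2$, $P_i=\mathcal N(0,\sigma_i^2I_d)$ and $t=\log(\sigma_1/\sigma_\infty)$. Direct calculation gives $b=d(\tanh t-t)$. By Theorem 4.4(c), a decrease in variance has $\mathcal I^*=K_1$, and an increase has $\mathcal I^*<K_1$.

We now settle the pair for which MBT raised their question.

**Theorem 5.2.** Let $P_\infty=\mathcal N(0,1/4)$ and $P_1=\mathcal N(0,1)$. The constant $m=5^{-1/2}$ gives the Neyman–Pearson tests for every batch size. In contrast, $F$ has a minimizer $\kappa^*>0$, and
$$\mathcal I^*=F(\kappa^*)\le K_1-2\big(\log2-\tfrac35\big)^2<0.979\,K_1.$$
The rate $\mathcal I^*$ is attained by the smooth positive function $m_*$ defined by
$$m_*(x)^2=\frac1{3x\rho(x)}\int_x^\infty\rho\,\log\frac{p_1+\kappa^*\rho}{(1+\kappa^*A)\,p_\infty}.$$

*Proof.* See Appendix A.9.

For this pair, every diffusion-based stopping rule is therefore more than two percent slower than CUSUM at all sufficiently large run lengths.

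### 5.2 Gauss–Bernoulli Restricted Boltzmann Machines

For two such machines with $h$ hidden units and a common $\Sigma$, the scores have the form
$$s_i(x)=\Sigma^{-1}\big(\mu_i-x+W_ia_i(x)\big),\qquad a_i(x)\in[0,1]^h.$$
Suppose that $\mu_1-\mu_\infty\notin W_\infty[0,1]^h-W_1[0,1]^h$. Then $\nabla\ell$ stays in a compact convex set that excludes the origin, so $\inf e\cdot\nabla\ell>0$ for some vector $e$. Each level set of $\ell$ is a graph over $e^\perp$, and Theorem 4.4 applies.

## 6 Conclusion

We have determined the best error exponent and the best first-order delay of diffusion-based detection, and characterized when they equal the likelihood-ratio limits. The answers depend on the level sets of the likelihood ratio and on its averages under the geometric mean of the two densities. These results describe what the class of detectors can achieve. They do not bound the cost of learning a nearly optimal $m$ from scores and samples.

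## Appendix A. Proofs of Theorems and Lemmas

### A.1 Auxiliary Lemmas

We first record three standard facts about $\mathbb K$. It is convex and positively homogeneous in $u$, and hence subadditive. With $\phi(t)=t\log t-t+1$, which satisfies $0\le\phi(t)\le(t-1)^2$, we have
$$\mathbb K(u\|P)=\mathbb E_P\,\phi(u/p)-\phi\big(\textstyle\int u\big)\le\mathbb E_P(u/p-1)^2.\tag{7}$$
Finally, if $\mathbb K(u\|P)$ and $\mathbb E_Pe^Z$ are finite, then $uZ^+$ is integrable and
$$\int uZ\le\mathbb K(u\|P)+\Big(\int u\Big)\log\mathbb E_Pe^Z,\tag{8}$$
with equality for $u\propto pe^Z$. To obtain (8), integrate $hz\le h\log h-h+e^z$ under $P$, with $h=u/(p\int u)$ and $z=Z-\log\mathbb E_Pe^Z$.

If $K_1<\infty$, $f\ge-r$ is bounded and ascending, and $u=p_1+\rho f$, then (7) gives
$$\mathbb K(u\|P_\infty)=K_1+\int\rho f\ell+\mathbb K(u\|P_1),\qquad0\le\mathbb K(u\|P_1)\le\mathbb E_\infty f^2.\tag{9}$$
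Here and in (5), $u$ has positive mass because $-r$ is not ascending.

**Lemma A.1 (Truncation).** Let $f\in\mathcal M$ satisfy $f\ge-r$. Put $u=p_1+\rho f$ and $f_k=\max\{-k,\min\{f,k\}\}$. If $(p_1+\rho)Z$ is integrable and $\mathbb E_\infty e^Z<\infty$, then
$$\mathbb E_1Z+\limsup_{k\to\infty}\int\rho f_kZ\le\mathbb K(u\|P_\infty)+\Big(\int u\Big)\log\mathbb E_\infty e^Z.$$

*Proof.* We may assume that $\mathbb K(u\|P_\infty)<\infty$. The function $u_k=p_1+\rho f_k$ lies between $p_1$ and $u$. Hence $u_kZ$ is bounded above by the integrable function $(p_1+u)Z^+$. Fatou's lemma gives $\limsup\int u_kZ\le\int uZ$, and (8) completes the proof. ∎

**Lemma A.2 (Gluing).** Let $W\subset\Omega$ be open. Suppose that $\ell(W)$ is an interval and that $W\cap\{\ell=t\}$ is connected for almost every $t\in\ell(W)$. Then every ascending $f$ equals $g\circ\ell$ almost everywhere on $W$, for a single nondecreasing $g$ on $\ell(W)$.

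*Proof.* Near any point of $W$, the function $\ell$ can be used as a coordinate. Hence $\ell|_W$ is an open map, and preimages of null sets are null. We may therefore take each local function $g_N$ in Definition 3.2 to be right-continuous, with $N\subset W$ open.

If $x\in N\cap N'$, then $g_N=g_{N'}$ almost everywhere near $\ell(x)$, and so also at $\ell(x)$. Thus $f$ has a version that equals $g_N\circ\ell$ everywhere on each $N$.

This version is locally constant on level sets. It therefore takes a single value $g(t)$ on $W\cap\{\ell=t\}$ for all $t$ in a set $T\subset\ell(W)$ of full measure. The open sets $\ell(N)$ cover the interval $\ell(W)$, and $g=g_N$ on $T\cap\ell(N)$. Since $T$ is dense, a finite chain of such sets shows that $g$ is nondecreasing on $T$. Extend it monotonically. ∎

**Lemma A.3 (The Scalar Program).** Let $K_1<\infty$. The function $F$ in (6) is convex and attains its minimum at some $\kappa^*\ge-r_0$. Put
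$$Z^*=\log\frac{r(r+\kappa^*)}{1+\kappa^*A}.$$

(a) $F(\kappa)\ge\frac12K_1+1-A$ for all $\kappa\ge-r_0$.

(b) The function $(p_1+\rho)Z^*$ is integrable, and $\mathbb E_\infty e^{Z^*}=1$. Moreover $\int\rho Z^*\ge0$, with equality if $\kappa^*>-r_0$.

(c) $F(\kappa)\le K_1+\kappa Ab+\frac12\kappa^2(1-A^2)$ for $\kappa\ge0$.

*Proof.* We have $F(\kappa)=\mathbb K(p_1+\kappa\rho\|P_\infty)$, so $F$ is convex. It is finite by (9) and continuous by dominated convergence.

(a) For $\kappa\ge0$, apply (8) with $Z=\log(r/A)$:
$$F(\kappa)\ge\tfrac12K_1-\log A+\kappa\,\mathbb K(\rho\|P_\infty).$$
The claim follows from $-\log A\ge1-A$. Since $\mathbb K(\rho\|P_\infty)>0$, this also shows that $F(\kappa)\to\infty$ as $\kappa\to\infty$, so a minimizer exists.

For $\kappa=-a$ with $0<a\le r_0$, subadditivity gives $K_1\le F(-a)+a\,\mathbb K(\rho\|P_\infty)$. By (7) and $a\le r$,
$$a\,\mathbb K(\rho\|P_\infty)\le\mathbb E_\infty[r\phi(r)]=\mathbb E_\infty[r^2\log r-r^2+r]=\tfrac12K_1-1+A.$$
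The claim follows in this case too.

(b) For $\kappa>-r_0$, the function $r+\kappa$ is bounded away from zero. Differentiating under the integral gives
$$F'(\kappa)=\int\rho\log\frac{r(r+\kappa)}{1+\kappa A}.$$
This vanishes at an interior minimizer. If $\kappa^*=-r_0$, then $F'\ge0$ on $(-r_0,\infty)$. Monotone convergence, applied to $\log(r+\kappa)$, then shows that $\rho Z^*$ is integrable with nonnegative integral.

On $\{r\le2\}$ we have $p_1\le2\rho$, and on $\{r>2\}$ the difference $Z^*-\ell$ is bounded. Hence $p_1Z^*$ is integrable. Finally, $\mathbb E_\infty[r(r+\kappa^*)]=1+\kappa^*A$.

(c) Let $h=1+\kappa/r\ge1$. Since $\phi''\le1$ on $[1,\infty)$,
$$\mathbb K(p_1+\kappa\rho\|P_1)=\mathbb E_1\phi(h)-\phi(\mathbb E_1h)\le\tfrac12\mathrm{Var}_1h=\tfrac12\kappa^2(1-A^2).$$
Insert this bound in (9). ∎

### A.2 Proof of Lemma 2.3

We use Cramér's theorem in the following form, which needs no moment condition (Cerf and Petit, 2011). For real i.i.d. $\xi_j$ and every real $x$,
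$$-\frac1n\log\mathbb P\Big[\sum_{j\le n}\xi_j\ge nx\Big]\longrightarrow\sup_{\theta\ge0}\{\theta x-\log\mathbb Ee^{\theta\xi_1}\}.$$
Write $Z=Z_m$ and $S_n=\sum_{j\le n}Z(X_j)$. By (1), $\mathbb E_\infty Z<0<\mathbb E_1Z$.

*Error exponent.* Let $J(x)=\sup_{\theta\ge0}\{-\theta x-\log\mathbb E_1e^{-\theta Z}\}$ and $x_0=\mathbb E_\infty Z$. The function $J$ is convex and satisfies $J(x)\le-\log\mathbb P_1[Z\le x]$. Since $Z$ is nonconstant and the two laws are equivalent, $J$ is finite near $x_0$. It is therefore continuous there.

Fix $\epsilon>0$. By the law of large numbers, $c_n=n(x_0+\epsilon)$ meets the type I constraint. Every sequence that meets the constraint has $c_n>n(x_0-\epsilon)$ eventually. Cramér's theorem gives $J(x_0+\epsilon)\le\mathcal B(m)\le J(x_0-\epsilon)$, so $\mathcal B(m)=J(x_0)$.

*Delay.* The recursion for $Y$ is monotone in its initial value, so $\mathcal L_{\rm WADD}(\tau_m^c)=\mathbb E_1\tau_m^c$. Since $Y(t)=S_t-\min_{0\le k\le t}S_k$, we have $Y(t)/t\to\mathbb E_1Z$ almost surely under $\mathbb P_1$. Hence $\tau_m^c/c\to1/\mathbb E_1Z$, and Fatou's lemma gives the lower bound on the mean.

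For large $M$, apply Wald's identity to the first passage over $c$ of the walk with increments $\min(Z,M)$. This gives $\mathbb E_1\tau_m^c\le(c+M)/\mathbb E_1\min(Z,M)$. Thus $\mathbb E_1\tau_m^c\sim c/\mathbb E_1Z$.

*Run length.* Let $\Lambda(\theta)=\log\mathbb E_\infty e^{\theta Z}$ on $[0,\infty)$, and let $\Lambda^*$ be its convex conjugate. The function $\Lambda$ is convex and lower semicontinuous. Since $\mathbb P_\infty[Z>0]>0$, we have $\theta_m<\infty$ and $\Lambda(\theta_m)\le0$.

Put $R_0=0$ and $R_t=(1+R_{t-1})e^{\theta_mZ(X_t)}$. Then $R_t-t$ is a $\mathbb P_\infty$-supermartingale, and $R_t\ge e^{\theta_mc}$ at $t=\tau_m^c$. Optional stopping gives $\mathrm{ARL}(\tau_m^c)\ge e^{\theta_mc}$.

Conversely, any block of $n$ increments with sum at least $c$ forces an alarm. Hence $\mathrm{ARL}(\tau_m^c)\le n/\mathbb P_\infty[S_n\ge c]$. Taking $n=\lceil c/x\rceil$ yields
$$\vartheta:=\limsup_{c\to\infty}\frac{\log\mathrm{ARL}(\tau_m^c)}c\le\frac{\Lambda^*(x)}x\qquad(x>0).$$
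The right side is finite for small $x$. Since $\Lambda^*\ge0$ and $\vartheta\ge0$, we have $\vartheta x\le\Lambda^*(x)$ for all real $x$. By the Fenchel–Moreau theorem, $\Lambda(\vartheta)\le0$, so $\vartheta\le\theta_m$. ∎

### A.3 Proofs of Lemmas 3.1 and 3.3

*Proof of Lemma 3.1.* (a) Let $V$ be a field that defines $Z$. Choose a nonzero $\zeta\in C_c^\infty(\Omega)$ that equals one on the support of $V$. For $\epsilon>0$, set
$$m=\zeta\,\frac{V+\epsilon\nabla\ell}{\sqrt{\rho\,(V+\epsilon\nabla\ell)\cdot\nabla\ell}}.$$
The denominator is positive on $\Omega$. Thus $m\in C_c^1(\Omega;\mathbb R^{d\times1})$, and $m$ is admissible. Since $V_m=V+\epsilon\zeta^2\nabla\ell$, we have $Z_m\to Z$ uniformly as $\epsilon\to0$.

(b) Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The divergence of $V=V_m$ is integrable, because $2\rho\le p_\infty+p_1$. We multiply $V$ by three nonnegative cutoffs in turn. Each preserves the sign of $V\cdot\nabla\ell$ and changes the divergence arbitrarily little in $L^1$.

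*Step 1: an integrable field.* Let $\xi_k=\chi(k^{-1}\log p_\infty)\,\chi(k^{-1}\log p_1)$. Then
$$|V\cdot\nabla\xi_k|\le\frac Ck\,\rho\,\|m^T\nabla\ell\|\big(\|m^Ts_\infty\|+\|m^Ts_1\|\big).$$
By condition 2, the integral of the right side is $O(1/k)$. Hence $\nabla\cdot(\xi_kV)\to\nabla\cdot V$ in $L^1$.

On the support of $\xi_k$, both densities lie in $[e^{-2k},e^{2k}]$, so this support has finite measure. By condition 3, the field
$$V=r\,p_\infty mm^Ts_1-r^{-1}p_1mm^Ts_\infty$$
is bounded there. Thus $V'=\xi_kV$ is integrable.

*Step 2: compact support.* Let $V''=\chi(\|x\|/j)V'$. The term containing the gradient of the cutoff has $L^1$ norm at most $C\|V'\|_{L^1}/j$. Hence $\nabla\cdot V''\to\nabla\cdot V'$ in $L^1$ as $j\to\infty$.

*Step 3: support in $\Omega$.* Let $\eta_\epsilon=1-\chi(\|\nabla\ell\|/\epsilon)$, so that $\eta_\epsilon V''\in C_c^1(\Omega;\mathbb R^d)$. On the compact support of $V''$, we have $\|V''\|\le C\|\nabla\ell\|$ and the Hessian of $\ell$ is bounded. On that support, therefore,
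$$|V''\cdot\nabla\eta_\epsilon|\le C'\,\mathbf 1\{0<\|\nabla\ell\|\le2\epsilon\},$$
which tends to zero in $L^1$. Also $\eta_\epsilon\nabla\cdot V''\to\mathbf 1_\Omega\nabla\cdot V''$ in $L^1$. The derivative of a $C^1$ map vanishes almost everywhere on its zero set, so this limit equals $\nabla\cdot V''$. This proves (b). ∎

Steps 1 and 2 also verify (1) under Definition 2.2. They apply to the fields $rV$ and $V/r$, whose divergences are
$$p_1\big(\tfrac12\|m^T\nabla\ell\|^2-Z_m\big)\qquad\text{and}\qquad-p_\infty\big(\tfrac12\|m^T\nabla\ell\|^2+Z_m\big).$$
Each is an $L^1$ limit of divergences of compactly supported fields, and so integrates to zero.

*Proof of Lemma 3.3.* Let $f$ be ascending, and let $V$ be as in the definition of $\mathcal C$. By a partition of unity, we may assume that $V$ is supported in a neighborhood where $f=g\circ\ell$. The mollifications $g_\epsilon$ of $g$ satisfy
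$$-\int g_\epsilon(\ell)\,\nabla\cdot V=\int g_\epsilon'(\ell)\,V\cdot\nabla\ell\ge0.$$
They converge locally boundedly to $g$ outside a countable set, whose preimage in $\Omega$ is null. Hence $-\int f\,\nabla\cdot V\ge0$.

Conversely, assume this inequality for all such $V$. Fix a point of $\Omega$ and, after relabeling, assume that $\partial_1\ell\neq0$ there. Then $\Psi=(\ell,x_2,\dots,x_d)$ is a $C^2$ diffeomorphism from a neighborhood onto an open box. For a smooth compactly supported field $G$ on the box with $G_1\ge0$, put
$$V=|\det D\Psi|\,(D\Psi)^{-1}(G\circ\Psi).$$
This field is $C^1$, and $V\cdot\nabla\ell=|\det D\Psi|\,G_1\circ\Psi\ge0$. A change of variables gives $\int V\cdot\nabla(\psi\circ\Psi)=\int G\cdot\nabla\psi$ for all $C^1$ functions $\psi$. Hence $\nabla\cdot V=|\det D\Psi|\,(\nabla\cdot G)\circ\Psi$.

It follows that $\tilde f=f\circ\Psi^{-1}$ satisfies $-\int\tilde f\,\nabla\cdot G\ge0$. As distributions, $\partial_1\tilde f\ge0$ and $\partial_j\tilde f=0$ for $j\ge2$. Thus $\tilde f$ is almost everywhere a nondecreasing function of the first coordinate. After shrinking the box, this function is bounded and extends to $\mathbb R$. So $f$ is ascending.

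The last assertion follows from Lemma 3.1(b). ∎

### A.4 Proof of Theorem 4.1

Define
$$\mathcal J^*=\sup_m\{\mathbb E_1Z_m-\log\mathbb E_\infty e^{Z_m}\}.$$
Interchanging $P_\infty$ and $P_1$ preserves $\rho$ and admissibility. It replaces $\ell,Z_m,\mathcal M$ by $-\ell,-Z_m,-\mathcal M$, and it exchanges $\mathcal J^*$ with $\mathcal B^*$. Thus (4) is equivalent to
$$\mathcal J^*=\min\Big\{\mathbb K(p_1+\rho f\|P_\infty):f\in\mathcal M,\ f\ge-r,\ \textstyle\int\rho f=0\Big\}.\tag{10}$$
We prove (5) and (10).

*Upper bounds.* Let $f\in\mathcal M$ satisfy $f\ge-r$, and put $u=p_1+\rho f$. Let $m$ be admissible with $\mathbb E_\infty e^{Z_m}<\infty$. Lemma 3.3 gives $\int\rho f_kZ_m\ge0$ for all $k$. By Lemma A.1,
$$\mathbb E_1Z_m\le\mathbb K(u\|P_\infty)+\Big(\int u\Big)\log\mathbb E_\infty e^{Z_m}.$$
Hence $\mathcal I^*\le\mathbb K(u\|P_\infty)$. If $\int\rho f=0$, then also $\mathcal J^*\le\mathbb K(u\|P_\infty)$.

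*A minimax step.* For $\lambda>0$, let
$$v(\lambda)=\sup_{Z\in\mathcal C}\{\mathbb E_1Z-\lambda\log\mathbb E_\infty e^Z\}.$$
We claim that if $v=v(\lambda)$ is finite, then there is $f\in\mathcal M$ such that
$$u=p_1+\rho f\ge0,\qquad\int u=\lambda,\qquad\mathbb K(u\|P_\infty)\le v.\tag{11}$$

Let $\mathcal U$ be the convex set of all $u\ge0$ with mass $\lambda$ and finite $\mathbb K(u\|P_\infty)$. For $u\in\mathcal U$ and $Z\in\mathcal C$, put
$$H(u,Z)=\mathbb K(u\|P_\infty)+\int(p_1-u)Z.$$
By the equality case of (8), $\min_uH(u,Z)\le v$ for each $Z$.

Consider the sets $\{u\in\mathcal U:H(u,Z)\le v+\epsilon\}$, indexed by $Z\in\mathcal C$ and $\epsilon>0$. They are convex, and they are closed in $L^1$ by Fatou's lemma. Since $Z$ is bounded, $\mathbb K$ is bounded on each of them, so the ratios $u/p_\infty$ are uniformly integrable under $P_\infty$. By the Dunford–Pettis theorem, these sets are weakly compact.

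They also have the finite intersection property. Otherwise, for some $Z_1,\dots,Z_k$ and $\epsilon>0$, the convex set
$$\{y\in\mathbb R^k:\text{some }u\in\mathcal U\text{ has }H(u,Z_j)\le y_j\text{ for all }j\}$$
would be disjoint from $(-\infty,v+\epsilon)^k$. A separating hyperplane would give a probability vector $a$ with $H(u,\sum_ja_jZ_j)\ge v+\epsilon$ for all $u$. This is impossible, because $\sum_ja_jZ_j\in\mathcal C$.

Hence some $u\in\mathcal U$ satisfies $H(u,Z)\le v$ for all $Z\in\mathcal C$. Taking $Z=0$ gives $\mathbb K(u\|P_\infty)\le v$. Replacing $Z$ by $tZ$ and letting $t\to\infty$ gives $\int(u-p_1)Z\ge0$. By Lemma 3.3, $f=(u-p_1)/\rho$ belongs to $\mathcal M$. This proves (11).

*Hypothesis testing.* By Lemma 3.1(a), compactly supported one-column functions already give $\mathcal J^*\ge v(1)$. If $v(1)$ is finite, then (11) and the upper bound yield (10), with $\mathcal J^*=v(1)$. If $v(1)=\infty$, the upper bound shows that both sides of (10) are infinite.

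*Change-point detection.* Let $I=\sup\{\mathbb E_1Z:Z\in\mathcal C,\ \mathbb E_\infty e^Z\le1\}$. Take any admissible $m\in C_c^1(\Omega;\mathbb R^{d\times1})$. By (1), a small positive multiple $Z_0\in\mathcal C$ of $Z_m$ has $\mathbb E_\infty e^{Z_0}<1$ and $\mathbb E_1Z_0>0$.

Mixing a feasible $Z$ with a small amount of $Z_0$ makes the constraint strict. Lemma 3.1(a) then shows that compactly supported one-column functions give $\mathcal I^*\ge I$. If $I=\infty$, both sides of (5) are infinite.

Suppose that $I<\infty$. The point $Z_0$ verifies Slater's condition for the convex constraint $\log\mathbb E_\infty e^Z\le0$. There is therefore a multiplier $\lambda\ge0$ with
$$I=\sup_{Z\in\mathcal C}\{\mathbb E_1Z-\lambda\log\mathbb E_\infty e^Z\}.$$
Large multiples of $Z_0$ rule out $\lambda=0$. Now (11) gives a feasible $f$ with $\mathbb K(p_1+\rho f\|P_\infty)\le I\le\mathcal I^*$. Together with the upper bound, this proves (5) and $\mathcal I^*=I$. ∎

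### A.5 Proof of Theorem 4.2

Interchanging the laws exchanges upper sets with lower sets, and capped sets with floored sets. Part (a) is thus equivalent to the following statement.

(a′) If $K_1<\infty$, then $\mathcal J^*=K_1$ if and only if $\bar\ell(L)\le\bar\ell(U)$ for every floored lower set $L$ and every upper set $U$.

*Necessity.* If the condition in (b) fails, take $f=\mathbf 1_U$ or $f=-\mathbf 1_L$ for a violating set. If the condition in (a′) fails, take
$$f=\frac{\mathbf 1_U}{\int_U\rho}-\frac{\mathbf 1_L}{\int_L\rho}$$
for a violating pair. In each case $f$ is bounded and ascending, and $\int\rho f\ell<0$. Since $L$ is floored, $tf$ is feasible in (5) or (10), respectively, for small $t>0$. By (9), its value is at most
$$K_1+t\int\rho f\ell+t^2\,\mathbb E_\infty f^2,$$
which is less than $K_1$ for small $t$.

*Sufficiency.* Suppose that a real number $a$ satisfies $\bar\ell(U)\ge a$ for all upper sets and $\bar\ell(L)\le a$ for all floored lower sets. Let $f\in\mathcal M$ satisfy $f\ge-r$, and put $u=p_1+\rho f$.

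For $t>0$, the set $\{f>t\}$ is null or an upper set. The set $\{f<-t\}$ is null or a lower set, and it is floored because $r>t$ on it. Since
$$f_k=\int_0^k\big(\mathbf 1_{\{f>t\}}-\mathbf 1_{\{f<-t\}}\big)\,dt,$$
we obtain $\int\rho f_k(\ell-a)\ge0$. Lemma A.1 with $Z=\ell-a$ gives
$$\mathbb K(u\|P_\infty)\ge K_1+a\int\rho f.$$

Taking $a=0$ proves (b). For (a′), the last term vanishes. A suitable $a$ exists whenever there is a floored lower set, because $\mathbb R^d$ is an upper set. If there is no floored lower set, every $f$ feasible in (10) is nonnegative with $\int\rho f=0$. Then $f=0$, and again $\mathcal J^*=K_1$. ∎

### A.6 Proof of Theorem 4.4

By Lemma A.2, every ascending function is almost everywhere a nondecreasing function of $\ell$. We use Chebyshev's association inequality: two nondecreasing functions of $\ell$ have nonnegative covariance under the density $\rho/A$.

(a) The inequality gives $\bar\ell(L)\le b\le\bar\ell(U)$ for all lower sets $L$ and upper sets $U$. Apply Theorem 4.2(a).

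(b) Constant functions in (5) give $\mathcal I^*\le F(\kappa^*)$. Conversely, let $f$ be feasible in (5). It is nondecreasing in $r$ and satisfies $f\ge-r$, so $f\ge-r_0$. The function $Z^*$ of Lemma A.3 is also nondecreasing in $r$. Hence
$$\int\rho f_kZ^*\ge\frac1A\int\rho f_k\int\rho Z^*\ge-r_0\int\rho Z^*=\kappa^*\int\rho Z^*,$$
where the last two steps use Lemma A.3(b). By Lemma A.1,
$$\mathbb K(p_1+\rho f\|P_\infty)\ge\mathbb E_1Z^*+\kappa^*\int\rho Z^*=F(\kappa^*).$$

(c) By (9), $K_1+\kappa Ab\le F(\kappa)\le K_1+\kappa Ab+\kappa^2$. Thus $\min F=K_1$ exactly when $\kappa b\ge0$ for all $\kappa\ge-r_0$. This is the stated condition.

(d) The lower bound follows from part (b) and Lemma A.3(a).

For sharpness, let $P_\infty=\mathcal N(0,I_d)$, and let $E=\{x_1>t\}$ have probability $\epsilon<\frac12$. First consider the step likelihood ratio
$$r^2=\frac1{2\epsilon}\ \text{ on }E,\qquad r^2=\frac1{2(1-\epsilon)}\ \text{ on }E^c.$$
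Here $K_1=\frac12\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Fix $\eta>0$ and put $\kappa=\eta/\sqrt{2\epsilon}$. The function $r^2+\kappa r$ equals $h_1=(1+\eta)/(2\epsilon)$ on $E$. On $E^c$ it takes a smaller value $h_0\sim\eta/(2\sqrt\epsilon)$. Its mean under $P_\infty$, which is $1+\kappa A$, is at least $h_0$. Therefore
$$F(\kappa)\le\epsilon h_1\log\frac{h_1}{h_0}=\frac{1+\eta}4\log\frac1\epsilon+O_\eta(1).$$
Hence $\limsup_{\epsilon\to0}F(\kappa)/K_1\le(1+\eta)/2$.

Now replace $\mathbf 1_E$ in the likelihood ratio by $\Phi(j(x_1-t))$, where $\Phi$ is the standard normal distribution function, and normalize. The resulting pairs satisfy the hypotheses of the theorem. As $j\to\infty$, their values of $K_1$ and $F(\kappa)$ converge to those above, by bounded convergence. Since $\mathcal I^*\le F(\kappa)$ and $\eta$ is arbitrary, the infimum of $\mathcal I^*/K_1$ is $\frac12$. ∎

### A.7 Proof of Theorem 4.6

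We have $|\ell-(x_1-\frac12)|\le4/k$. Hence $K_1,K_\infty\to\frac12$, and both $\mathbb E_\infty r^4$ and $\mathbb E_1r^{-4}$ are bounded for $k\ge1$.

The gradient of $\ell$ vanishes on the hyperplanes $kx_1\in\frac{2\pi}3+2\pi\mathbb Z$. They cut $\mathbb R^d$ into slabs, and any function that is constant on each slab is ascending. On each slab, the oscillation of $\ell$ is at most $6\pi/k$.

For $s\in[0,1]$, let $f_s$ equal on each slab the supremum of $s/r-r$ over that slab. Then $f_s\ge-r$, and $u_s=p_1+\rho f_s$ satisfies
$$s\le\frac{u_s}{p_\infty}\le s+\frac Ck(1+r^2),$$
with $C$ an absolute constant. The mass of $u_s$ is continuous in $s$ by dominated convergence. It is at most one at $s=0$, since $f_0<0$, and at least one at $s=1$.

Choose $s$ so that the mass is one. Then $f_s$ is feasible in both (5) and (10). By (7),
$$\max\{\mathcal I^*,\mathcal J^*\}\le\mathrm{Var}_\infty\frac{u_s}{p_\infty}\le\mathbb E_\infty\Big(\frac{u_s}{p_\infty}-s\Big)^2=O(k^{-2}).$$
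The same argument with the laws interchanged bounds $\mathcal B^*$. ∎

### A.8 Proof of Theorem 4.7

The $C^1$ field $V_m$ vanishes on $\Omega^c$, so $Z_m=0$ almost everywhere there. To prove the identity, it suffices to make $Z_m=\ell$ on all of $\Omega$ except a set of arbitrarily small measure under $P_\infty+P_1$.

Choose finitely many disjoint closed cubes in $\Omega$ that carry all but $\epsilon$ of $(P_\infty+P_1)(\Omega)$. Take them small enough that each cube $Q$ has a signed coordinate vector $e$ with $e\cdot\nabla\ell>0$ on $Q$.

Integrating along $e$ gives a $C^1$ function $h$ on $Q$ with $e\cdot\nabla h=-\rho\ell$. Add a constant so that $h>0$. Choose $\zeta\in C_c^\infty(\operatorname{int}Q)$ equal to one on a slightly smaller cube, and set
$$m=\zeta\sqrt{\frac h{\rho\,e\cdot\nabla\ell}}\;e\quad\text{on }Q.$$
Put $m=0$ outside the cubes. Then $m$ is admissible and $V_m=\zeta^2he$ on $Q$. By (3), $Z_m=\ell$ inside each smaller cube. This proves the identity.

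If $\Omega^c$ is null, we obtain $m_k$ with $\mathbb P_i[Z_{m_k}\ne\ell]\le1/k$ for both $i$. The error probabilities at batch size $n$ then differ from those of the LLR test by at most $n/k$. Likewise, $\mathbb P_i[\tau_{m_k}^c>t]$ differs from its CUSUM counterpart by at most $t/k$.

Choose $\eta>0$ with $\mathbb P_i[\ell\ge\eta]\ge2\eta$ for both $i$. For large $k$, we have $\mathbb P_i[Z_{m_k}\ge\eta]\ge\eta$, and a run of $\lceil c/\eta\rceil$ such increments forces an alarm. The stopping times therefore have uniformly geometric tails, so their means under $\mathbb P_\infty$ and $\mathbb P_1$ converge. These means are the ARL and the worst-case delay. ∎

### A.9 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $H$ be the constant Hessian of $\ell$.

First suppose that some vector $e$ satisfies $e^THe>0$, or satisfies $He=0$ and $e\cdot\nabla\ell\ne0$. The open sets $W_\pm=\{\pm e\cdot\nabla\ell>0\}$ cover almost all of $\mathbb R^d$. Translation by $\pm te$, $t\ge0$, maps $W_\pm$ into itself, and $\ell\to\infty$ along these rays.

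Let $U$ be an upper set. Apply Lemma 3.3 to the fields $\pm\psi e$ with $0\le\psi\in C_c^\infty(W_\pm)$. This gives $\pm e\cdot\nabla\mathbf 1_U\ge0$ on $W_\pm$, as distributions. Hence $U\cap W_\pm$ contains its translates by $\pm te$, up to null sets, and $U$ cannot be capped. Theorem 4.2(a) gives $\mathcal B^*=K_\infty$.

If there is no such $e$, completing the square gives $\ell=\ell_0-\|y\|^2$ for a surjective affine map $y:\mathbb R^d\to\mathbb R^k$ with $k\ge1$. For $k\ge2$, Assumption 4.3 holds, and the proof of Theorem 4.4(a) gives $\mathcal B^*=K_\infty$.

For $k=1$, each of the half-spaces $\{y>0\}$ and $\{y<0\}$ is both a lower set and a capped upper set. Equality of their averages is therefore necessary. If the averages are equal, both equal $b$. Lemma A.2 and the association inequality, applied on each half-space, then give $\bar\ell(L)\le b\le\bar\ell(U)$ for all lower and upper sets. So equality is also sufficient.

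(a) Choose affine coordinates in which $P_\infty=\mathcal N(0,I)$ and $\Sigma_1$ is diagonal. Then $\ell=\ell_0-y^2$ exactly when, after relabeling, $\Sigma_1=\operatorname{diag}(\sigma^2,1,\dots,1)$ with $\sigma<1$ and $\delta$ is a multiple of $e_1$.

Under $\rho/A$, the variable $y$ has a law $\mathcal N(\nu,v)$. The function $G(\nu)=\mathbb E[y^2\mid y>0]$ has derivative $v^{-1}\mathrm{Cov}(y,y^2\mid y>0)>0$. The two half-space averages are $\ell_0-G(\nu)$ and $\ell_0-G(-\nu)$, so they agree exactly when $\nu=0$.

The condition $\nu=0$ says that $s_1-s_\infty$ vanishes at the point where $s_1+s_\infty=0$. This is equivalent to $\delta=0$. Returning to the original coordinates gives the stated condition.

(b) The quartic terms cancel, so $\ell$ is an even quadratic, and $\rho$ is even. If $\ell=\ell_0-y^2$, then $y$ is linear, and the two averages agree by symmetry. ∎

*Proof of Theorem 5.2.* For this pair,
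$$\ell=\tfrac32x^2-\log2,\qquad\rho\propto e^{-5x^2/4},\qquad A^2=\tfrac45,\qquad b=\tfrac35-\log2<0,\qquad K_1=\tfrac32-\log2.$$
With $m^2=\frac15$, formula (3) gives $Z_m=\frac32x^2-\frac35=\ell-b$. Hence $T_m^c$ is the LLR test with threshold $c+nb$.

Use constant functions in (5), and take $\kappa=-Ab/(1-A^2)>0$ in Lemma A.3(c). This gives
$$\mathcal I^*\le F(\kappa^*)\le F(\kappa)\le K_1-\frac{A^2b^2}{2(1-A^2)}=K_1-2b^2.$$
The numerical bound follows from $2b^2>0.0173$ and $K_1<0.807$. Since $F$ is convex and $F(\kappa)<F(0)$, we have $\kappa^*>0$. By Lemma A.3(b), $\int\rho Z^*=0$.

Let $V(x)=\int_x^\infty\rho Z^*$. The function $Z^*$ is smooth, even and strictly increasing in $|x|$, with $\int\rho Z^*=0$. Hence $V$ is smooth and odd, it is positive on $(0,\infty)$, and $V'(0)>0$. It follows that $m_*^2=V/(3x\rho)$ extends to a smooth positive function on $\mathbb R$.

Since $Z^*=O(x^2)$ at infinity, we have $V=O(|x|\rho)$ there. So $m_*$ is bounded. By (3), $Z_{m_*}=Z^*$, and $m_*$ is admissible. Finally, $\mathbb E_\infty e^{Z^*}=1$ and $\mathbb E_1Z^*=F(\kappa^*)$. Lemma 2.3 gives $\mathcal I(m_*)\ge F(\kappa^*)$, which matches the upper bound. ∎
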